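# Average and complete linkage diverge for every smooth density on the line

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical agglomerative clustering (HAC) is routinely applied to a sample in order to learn about the population behind it. This presumes that the tree settles down as the sample grows. Single linkage has a limit theory, but the corresponding question for average and complete linkage has remained open. We answer it on the line. If the density is positive and Lipschitz on some interval, then neither method converges: the trees on $n$ and $2n$ points stay a constant expected triplet distance apart. This covers, for example, every Gaussian mixture. The proof turns the split-merge update of online HAC into a tool of analysis. We first show that, for uniform data, merges below height $t$ depend only on points within distance $O(t)$. We then show that the bottom of the tree for a smooth density can be replaced by a forest grown from uniform data, with little change to the law of the top.

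## 1 Introduction

Hierarchical clustering summarizes a dataset by a tree of nested groups. The dataset is usually a sample, and often a growing one. As points arrive from a fixed distribution, one would hope that the tree:

- approaches a *population hierarchy*;
- eventually *stops changing* on most of the points already seen; and
- can be *followed online* by inserting each new point into the current tree.

Existing theory does not say whether average or complete linkage has these properties. We show that on the line all three fail, under only a local smoothness assumption. No symmetry or flatness of the density is needed.

Our starting point is the OHAC algorithm of Rajagopalan et al. (2019). To absorb a point, OHAC splits the tree into the subtrees hanging off one root-to-leaf path, and re-runs HAC on this forest. It was proposed as a heuristic. We use an exact form of the split to track how far a perturbation travels, and we use the re-merge to interpolate between distributions. This gives three results.

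1. **Locality** (Theorem 1). For uniform data, the range of dependence at height $t$ is $O(t)$ with exponential tails, however many rounds of merging lie below.
2. **Transfer** (Theorem 2). On $N$ points of slowly varying density, the merges that form clusters of $O(S)$ points can be made as if the density were constant. The law of the larger clusters changes by $(S/N)^{\Omega(1)}$.
3. **Divergence** (Theorems 3 and 4). High cuts of the tree cannot concentrate at any location where the density is positive and smooth. No procedure that sees $n$ points can predict how HAC will arrange them after $n$ more arrive.

Section 2 gives definitions and earlier work. Sections 3–5 present the results, and the appendices contain the full proofs.

## 2 Background and related work

### 2.1 Hierarchical clustering on the line: definition

A *configuration* is a finite sequence of points with spacings $y_j=x_j-x_{j-1}>0$. We call the index $j$ a *gap*, and an interval of gaps a *window*. The *block* $(a,b)$ consists of the $b-a$ points $x_a,\dots,x_{b-1}$.

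On the line, both linkages merge only adjacent blocks. The linkage between $(a,b)$ and $(b,c)$ is
$$h(a,b,c)=\sum_{a<j<c}\lambda_jy_j .$$
For average linkage, $\lambda_j=\min\{\frac{j-a}{b-a},\frac{c-j}{c-b}\}$. For complete linkage, $\lambda_j=\frac12$, so that $h$ is half the diameter. In both cases $h$ increases when $a$ decreases or $c$ increases. All our results hold for both linkages. We assume that triples with different $(a,c)$ have different linkages, which holds almost surely for our data.

A *forest* is a partition into blocks, identified with the gaps that separate them. The *height* of such a gap is the linkage of its two blocks. The two ends of the configuration have infinite height.

HAC starts from singletons and repeatedly deletes the lowest gap. We treat height as time. Gap $b$ dies at time $\tau(b)$, and $F_t(y)=\{b:\tau(b)>t\}$ is the forest of gaps *alive* at time $t$. A *node* is a block that is a cluster at some time.

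Call a deletion *legal* if the gap is lower than both its neighbours. Part (a) below is the classical reducibility property (Murtagh, 1983).

**Fact 1.**

(a) All maximal sequences of legal deletions from a forest make the same merges. In particular, if legal deletions of height at most $t$ lead from $F_s$, $s\le t$, to a forest with all heights above $t$, then that forest is $F_t$.

(b) If two gaps are alive at time $t$, the run between them up to time $t$ equals the run on those points alone.

(c) A window with total spacing $Y$ contains at most $2+2Y/t$ gaps of $F_t$.

### 2.2 The convergence problem

Let $T_n$ be the HAC tree of i.i.d. points $X_1,\dots,X_n$. The *triplet distance* $\Delta(T,T')$ is the fraction of triples for which two trees disagree on which pair merges first (Emamjomeh-Zadeh and Kempe, 2018; Rajagopalan et al., 2019). Does $T_n$ converge in this distance?

Von Luxburg and Ben-David (2005) put convergence forward as a basic requirement on clustering methods. Under suitable conditions it holds for $k$-means (Pollard, 1981) and spectral clustering (von Luxburg et al., 2008). The closest work on linkages is the following.

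1. Hartigan (1981, 1985) studied whether linkages recover high-density regions. Single linkage does so on the line, while complete and average linkage fare poorly. This leaves open whether they converge to something else.
2. Carlsson and Mémoli (2010) proved Gromov–Hausdorff convergence of single linkage. They showed that average and complete linkage are discontinuous at particular finite inputs, which does not determine their behaviour on large samples.
3. Ben-David et al. (2006) showed that symmetries of a distribution can make clustering unstable. Our densities need have no symmetry.

Several of our techniques have precedents. Our ladders are relatives of descending chains in point processes (Daley and Last, 2005), which Khaniha and Baccelli (2025) use for a different hierarchical algorithm. Lemma 7 resembles a crossing-sequence argument (Hennie, 1965). Exchanging local patterns to prove delocalization is familiar from self-avoiding walks (Duminil-Copin et al., 2016).

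## 3 Splitting and locality

Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line. We write $E=(E_j)$ for i.i.d. mean-one exponential spacings. Up to scale, these are the spacings of a uniform sample.

### 3.1 The splitting lemma

**Definition 1 (Ladder).** Gaps $b_0<\dots<b_L$, called *rungs*, form a *ladder rising to the right* if every block $(b_{i-1},b_i)$ is a node and the *heights* $g_i=h(b_{i-1},b_i,b_{i+1})$ increase with $i$. Ladders rising to the left are mirror images.

Suppose two configurations agree on a window $W$, with death times $\tau$ and $\tau'$. The *value* of a gap is $u(b)=\min\{\tau(b),\tau'(b)\}$. Call $b\in W$ a *left record* if $u(b)\ge u(j)$ for all $j<b$ in $W$. Right records are defined symmetrically.

**Lemma 1 (Splitting).** If $\tau(b)\ne\tau'(b)$, then $b$ is a left or right record. The left records $b_0<b_1<\cdots$ form a ladder rising to the right in both runs. Each block $(b_i,b_{i+1})$ is complete before time $u(b_i)$, and $u(b_{i-1})\le g_i\le u(b_i)$.

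Thus the two trees share a forest of subtrees and differ only in how they merge it. A perturbation can travel far only along a long ladder.

### 3.2 Locality guarantee

**Definition 2.** A gap is *$t$-firm* in a window $W$ if it is alive at time $t$ in every configuration that agrees with the given one on $W$. A gap $b$ is *$t$-possible* if it is alive at time $t$ in some configuration that agrees with the given one on $\{j:|j-b|<t/10\}$. Let $p(t)$ be the probability that a given gap is $t$-possible for $E$.

**Theorem 1 (Locality).** For spacings $E$ and $t\ge1$, a window of $\ell$ gaps contains a $t$-firm gap with probability at least $1-2^{-\lfloor \ell/(Ct)\rfloor}$. Moreover, $p(t)\le C/t$.

*Proof sketch (full proof in Appendix B).* Counting ladders bounds the range of dependence by $t^{1+o(1)}$. For the linear bound, note that if long ladders are common, then by symmetry they are common in both orientations. A long ladder merges in pairs, and the pairs form a ladder again. It therefore blocks ladders of the opposite orientation for a long time, and two such barriers seal off the region between them.

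## 4 Re-merging and transfer

We model a smooth density by spacings $wE=(w_jE_j)_{j=1}^N$, with deterministic weights satisfying
$$1\le w_j\le2,\qquad |w_{j+1}-w_j|\le 1/N .$$

**Definition 3 (Hybrid tree).** Let $H_s(E)$ be the tree obtained by taking the forest $F_s(E)$ and merging it by HAC with spacings $wE$.

So $H_0(E)$ is the true tree for $wE$, while $H_s(E)$ ignores the density up to time $s$.

**Theorem 2 (Transfer).** Let $N^{0.001}\le S\le N$. The sets of clusters with more than $3S$ points in $H_0(E)$ and in $H_S(E)$ have laws within total variation distance $C(S/N)^\kappa$.

*Proof sketch (full proof in Appendix C).* At scale $s$ there are about $N/s$ comparisons, and the weights reverse each with probability about $s/N$. A direct coupling thus loses a constant at each of $\log N$ scales, which is too much.

We instead *repair* each close comparison. We move the gap that is about to be deleted until the desired outcome is clear under both $E$ and $wE$. This is done by exchanging short strings of spacings, while preserving the size, length and centroid of the merged cluster. Later merges cannot detect the repair. Because the move is random, repairs towards the two outcomes have nearly the same law, and the errors become summable over scales.

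## 5 Divergence of HAC

**Assumption 1.** The points $X_i\in\mathbb R$ have a density $f$ that is positive and Lipschitz on some open interval $J$.

A *cut* of $T_n$ is the midpoint between two consecutive sample points. Its height is the death time of that gap.

**Theorem 3 (Delocalization).** Under Assumption 1, for every $x\in J$ and $\delta>0$,
$$\limsup_{n\to\infty}\ \Pr\big(T_n\text{ has a cut of height}\ge\sqrt\delta\text{ within distance }\delta\text{ of }x\big)\le C\delta^\kappa .$$
The constant $C$ depends on $f$ and is uniform over compact subsets of $J$.

**Theorem 4 (Divergence).** Under Assumption 1 there is $\kappa_f>0$ such that the following holds for all large $n$ and all $m\ge2n$. If $\hat T$ is any hierarchy on $X_1,\dots,X_n$ computed from these points, possibly using $f$ and independent randomness, then
$$\mathbb E\,\Delta\big(\hat T,\ T_m|_{X_1,\dots,X_n}\big)\ge\kappa_f .$$

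The proofs are in Appendix D. Three choices of $\hat T$ rule out the properties listed in Section 1.

1. Restricting a fixed measurable hierarchy on $\mathbb R$ to the sample shows, by exchangeability, that $T_m$ has no population limit.
2. Taking $\hat T=T_n$ shows that each doubling of the sample changes a constant expected fraction of the old triples.
3. An online algorithm that only inserts points, such as OTD (Rajagopalan et al., 2019), fixes the triples of the first half of the stream before seeing the second half. It therefore stays a constant expected distance from HAC.

## 6 Conclusion

On the line, average and complete linkage converge for no smooth density. The cuts responsible have heights bounded away from zero, so they are visible in the dendrogram.

We have not treated higher dimensions or Ward's method, and our exponents are far from optimal. Hartigan (1985) conjectured that the asymptotic behaviour of complete linkage depends only on the support of the density. Theorem 2 points in that direction, but we do not prove the conjecture.

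# Supplementary material

## A Basic facts

**Proof of Fact 1.** A legal gap stays legal, with the same neighbours, until it is deleted. Indeed, its neighbours cannot be legally deleted first, and their heights only rise. So legal deletions commute, and (a) follows by induction. Part (b) holds because a height depends only on the two adjacent blocks. For (c), each alive gap other than the first and last has height above $t$, and each spacing enters at most two heights. ∎

**Proof of Lemma 1.** Suppose $j$ has gaps of larger value on both sides in $W$. These are alive at time $u(j)$ in both runs, so $\tau(j)=\tau'(j)$ by Fact 1(b). This proves the first claim. It also shows that all gaps inside $(b_i,b_{i+1})$ die before $u(b_i)$ in both runs, so these blocks are nodes.

When $b_i$ dies in either run, its neighbouring clusters contain the two adjacent blocks. Hence $g_i\le u(b_i)$. At any time $v<u(b_{i-1})$ the gaps $b_{i-1},b_i,b_{i+1}$ are alive, so the height of $b_i$ lies in $(v,g_i]$. Hence $g_i\ge u(b_{i-1})$. ∎

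We use two standard estimates.

- Bernstein's inequality gives $\Pr(|\sum_j\alpha_j(E_j-1)|>x\|\alpha\|_2)\le2e^{-\kappa x}$.
- A log-concave density in dimension one or two is at most $C/\sqrt{\det\mathrm{Cov}}$ (Lovász and Vempala, 2007). Linear images of $E$ are log-concave. So a linear form with at least $\kappa t$ coefficients of size at least $\frac12$ has density at most $C/\sqrt t$, even given all its other variables.

Call a configuration *$\Lambda$-regular* if all its triples satisfy
$$|h(a,b,c)-(c-a)/2|\le\Lambda\sqrt{c-a}.\tag{1}$$
With $\Lambda=\log^2N$, a configuration of $O(N)$ spacings $E_j$ is regular except with probability $N^{-\omega(1)}$.

**Lemma 2 (Cluster sizes).** In a $\Lambda$-regular configuration with $\Lambda\ge1$, at any time $t\ge C\Lambda^2$, every cluster has at most $2.01t$ points. Unless it is the only cluster, it has more than $0.45t$ points.

*Proof.* The upper bound follows from (1). Suppose a cluster $X$ at time $t$ has at most $0.45t$ points and has a neighbour, say on the right. Then $X$ is complete by time $u=0.48t$, when its right neighbour has at most $0.97t$ points.

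Any cluster that this neighbour absorbs during $(u,t]$ has at most $0.46t$ points, by legality and (1). It cannot absorb two, since the gap between the first two would be alive at time $u$ with height at most $0.47t$. So at time $t$ the gap to the right of $X$ has height at most $(0.45+0.97+0.46)t/2+0.01t<t$, a contradiction. ∎

In a regular configuration, the gaps of $F_t$ are therefore more than $0.45t$ apart, and each is $t$-possible. For $k$ fixed gaps this far apart, the windows in Definition 2 are disjoint. So all $k$ are $t$-possible with probability $p(t)^k$. We refer to this as the *product bound*.

## B Proof of Theorem 1

Let $\Theta(W)$ be the supremum of the $t$ for which $W$ contains a $t$-firm gap. It is positive, finite, and homogeneous of degree one in the spacings. The sum of the spacings has a density and is independent of their ratios, so $\Theta(W)$ has no atoms.

Let $\theta(N)$ be the least median of $\Theta(W)$ when $|W|=N$. It is nondecreasing in $N$. Independence of disjoint windows gives, for every $W$,
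$$\Pr(\Theta(W)\le\theta(N))\le2^{-\lfloor|W|/N\rfloor}.\tag{2}$$
By (2) and the next lemma, it suffices to prove $\theta(N)\ge\kappa N$.

**Lemma 3.** If $0<\alpha\le1$ and $\theta(N)\ge\kappa N^\alpha$ for all $N$, then $p(t)\le Ct^{-\alpha}$.

*Proof.* Take consecutive windows $W_-,W_0,W_+$ of length $r=\lfloor t/20\rfloor$, and put $U=\frac12\min\{t,\Theta(W_-),\Theta(W_+)\}$. By Fact 1(b), each $t$-possible gap of $W_0$ is alive at time $U$ in the run on these three windows.

Since $U$ is independent of the spacings in $W_0$, Fact 1(c) gives $p(t)\le2/r+\mathbb E\min\{1,2/U\}$. By (2), $\Pr(U\le\kappa(r/k)^\alpha)\le2^{1-k}$ for $1\le k\le r$. Summing over $k$ proves the claim. ∎

**Step 1: a polynomial bound.** Let $t=N^{1/5}$, and suppose a regular window of $N$ gaps has no $t$-firm gap. Its own run has a gap alive at time $t$ near its centre. That gap dies by time $t$ in some other configuration. Lemma 1 then gives a ladder spanning at least $N/3$, with heights at most $t$ and blocks of at most $2.01t$ points.

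Consider $2k$ consecutive blocks, where $k=\lfloor N/(15t)\rfloor$. For fixed rungs, $g_1,g_3,\dots,g_{2k-1}$ are independent with densities at most 2. So such a ladder exists with probability at most
$$2N(3t)^{2k}(2t)^k/k!=o(1).$$
Hence $\theta(N)\ge\kappa N^{1/5}$.

**Step 2: stalls produce ladders.** Call a large power $N$ of 100 a *stall* if $\theta(N)<100\,\theta(N/100)$ and $\theta(N)\le\kappa_0N$. Here $\kappa_0$ is a small constant. At a stall, put $t=\theta(N)$ and $v=t/100$.

Consider the run on $21N$ gaps, with central window $W$ of length $N$. By (2), the following hold together with probability at least $\frac12-2^{-8}-o(1)$:

- the configuration is regular, and $W$ has no $t$-firm gap;
- both flanks of length $10N$ contain $t$-firm gaps;
- the first and last tenths of $W$ contain $v$-firm gaps.

Apply Lemma 1 in $W$ as in Step 1, keeping only the records of value above $v$. We obtain a ladder spanning at least $N/3$. Its rungs are alive at time $v$, its heights lie in $(v,t]$, and its blocks are complete by time $t$.

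By reflection, each orientation occurs, together with the firm gaps in the flanks, with probability at least $1/5$. Those firm gaps make the ladder persist in every configuration containing the $21N$ spacings.

**Step 3: improving the exponent.** Suppose $\theta(N)\ge\kappa N^\alpha$ for all $N$, with $\alpha<1$, and let $\beta<1/(2-\alpha)$. Consider a stall with $t\le N^\beta$. Its ladder has at least $L=\lfloor N/(7t)\rfloor$ blocks.

Fix rungs $b_0,\dots,b_L$ more than $0.45v$ apart, and condition on the windows that decide whether they are $v$-possible. The spacings in $[b_i+0.1v,b_i+0.2v]$ avoid these windows and do not enter $g_1,\dots,g_{i-1}$. They have coefficients at least $\frac12$ in $g_i$. So $(g_1,\dots,g_{L-1})$ has conditional density at most $(C/\sqrt t)^{L-1}$.

Given the heights, (1) leaves at most $N^2(C\Lambda\sqrt t)^{L-1}$ choices of rungs. Integrating over increasing heights in $[0,t]$ bounds the probability of a ladder by
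$$N^2\,\frac{(C\Lambda\,t\,p(v))^{L-1}}{(L-1)!}+o(1)\le N^2\Big(\frac{C\Lambda t^{2-\alpha}}N\Big)^{L-1}+o(1)=o(1).$$
This contradicts Step 2.

So every large power $N$ of 100 has $\theta(N)>N^\beta$ or $\theta(N)\ge100\,\theta(N/100)$. It follows that $\theta(N)\ge\kappa N^\beta$ for all $N$. The iterates of $\alpha\mapsto1/(2-\alpha)$ tend to 1, so
$$\theta(N)\ge\kappa N^{0.99},\qquad p(t)\le Ct^{-0.99}.\tag{3}$$

**Step 4: barriers.** In a regular configuration of $O(N)$ gaps, the error in (1) is at most $\eta=N^{0.51}$. A ladder rising to the right is a *staircase of scale* $\sigma\ge N^{0.9}$ if the numbers $\sigma_i=b_{i+1}-b_{i-1}$ lie in $[\sigma,1.1\sigma]$ and satisfy $\sigma_{i+1}\ge\sigma_i+10\eta$.

**Lemma 4.** A staircase of span $\ell\ge100\sigma$ cannot be covered by a ladder rising to the left whose blocks have at most $\ell/400$ points and whose rungs avoid the interiors of the staircase's blocks.

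*Proof.* First we show that the staircase merges in pairs. Since its blocks are nodes, $\tau(b_i)\ge g_i$. By Lemma 2, each block other than the first and last has at least $0.22\sigma$ points, and hence at most $0.88\sigma$.

For $1\le i\le L-2$, the rung $b_{i+1}$ is alive at time $g_i$. So $b_{i-1}$ and $b_i$ cannot both be alive then, since $b_i$ would have height at most $g_i$. At time $0.56\sigma$ all blocks are complete. No cluster at that time contains three interior blocks, since $1.22\sigma>2.01\cdot0.56\sigma$. So the rungs $b_1,\dots,b_{L-2}$ are alternately alive and dead. The pairs form a staircase of scale $2\sigma$, shorter by at most $2.2\sigma$ at each end.

Give the original blocks level 0, their pairs level 1, and so on, up to the level $k$ with $\ell/200<2^{k-1}\sigma\le\ell/100$. Each level covers the middle half of the staircase. At level $i\ge1$, the sizes lie in $[2^{i-1}\sigma,1.1\cdot2^{i-1}\sigma]$ and increase from left to right in steps of at least $10\eta$.

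Now consider the blocks of the opposite ladder that meet the middle third. They are nodes, so each is a block of some level below $k$. Three consecutive ones $A,A',A''$, listed from left to right, satisfy $|A''|<|A|+4\eta$. Thus $A''$ has a lower level than $A$ unless both have level 0, and the three cannot all have level 0.

Each positive level therefore occurs at most twice, and level 0 at most $4k$ times. The total size is at most $2.2\cdot2^{k-1}\sigma+4k\sigma<\ell/3$, a contradiction. ∎

**Step 5: the linear bound.** Let $N$ be a stall. Take a window of $N$ gaps with twenty windows of $21N$ gaps on each side. By Step 2, with probability at least $1-2(4/5)^{20}$, the right side contains a ladder rising to the right and the left side contains one rising to the left. Each has a $t$-firm gap on its outer side.

By (3) and the product bound, the probability that four gaps $a<b<c<d$ of $F_v$ satisfy $|b+c-a-d|\le20\eta$ is at most $CN^{3.51}N^{-3.92}+o(1)=o(1)$. Exclude this event and irregularity.

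Divide $(v,t]$ into at most 100 ranges of ratio 1.05. Each of the two ladders then contains a staircase of scale at most $2.01t$ and span at least $\kappa_1N$. Here $\kappa_1$ does not depend on $\kappa_0$, so Lemma 4 applies if $\kappa_0$ is small.

Let $t'=\kappa_1N/1000$, and take a gap of the central window that is alive at time $t'$. Suppose it dies by time $t'$ in another configuration with the same $841N$ spacings. By Lemma 1 it is, say, a right record. The right records form a ladder rising to the left, which covers the right staircase. Its blocks there have at most $2.01t'$ points. Its rungs there are alive at time $t$, because they lie to the left of a $t$-firm gap. This contradicts Lemma 4.

So the gap is $t'$-firm, and $\theta(10^4N)\ge t'$.

Finally, put $\phi_i=\theta(100^i)/100^i$. Always $\phi_i\ge\phi_{i-1}/100$. For large $i$, a drop $\phi_i<\phi_{i-1}$ means either a stall or $\phi_i>\kappa_0$, and in both cases $\phi_{i+2}\ge\kappa$. Considering the last drop at or before $j-2$, if there is one, shows that $\inf_j\phi_j>0$. ∎

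## C Proof of Theorem 2

We may assume that $S/N$ is below a small constant, so $N$ is large. Halve $S$ until reaching $s_0\in[N^{0.001},2N^{0.001})$. We compare $H_s$ with $H_t$ for the *first step* $(s,t)=(0,s_0)$ and for the *later steps* $(s,t)=(s,2s)$. It suffices to show that each step costs at most $C(t/N)^\kappa$ in total variation. We discard irregular configurations throughout.

### C.1 Conflicts and repairs

For a quadruple $q=(a<b<c<d)$ with $d-a\le7t$, put
$$\psi_q=h(a,b,c)-h(b,c,d),\qquad\iota_q=b+c-a-d .$$
A *test* compares some $\psi_q$ with 0, or compares a height of span at most $7t$ with $t$ or, in a later step, with $s$. Its *margin* is the absolute difference of the quantities compared. By Lemma 2, runs up to time $t$ only use tests of span at most $6.1t$.

Put $\mu=60t^2/N$. By (1), $|\psi_q(wE)-w_b\psi_q(E)|\le\mu$. So $\psi_q(wE)$ and $\psi_q(E)$ have the same sign if $|\psi_q(E)|>\mu$.

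Call $q$ a *conflict* if $|\psi_q(E)|\le\mu$ and, during $(s,t]$, the run on $E$ deletes $b$ or $c$ while the four gaps are consecutive. For $y\in\{E,wE\}$, the *winner* is $b$ if $\psi_q(y)<0$, and $c$ otherwise. The *winning block* is $(a,c)$ or $(b,d)$ respectively.

Each step has parameters $B\gg B'\gg t$ and $s'\le s$. Cut the gaps into *segments* of length between $B$ and $2B$. The first and last $B'$ gaps of a segment are its *rims*, and the rest is its *core*. We will check that the following hold except with probability $C(t/N)^\kappa$.

- **(G1)** The middle third of each rim contains a $t$-firm gap.
- **(G2)** Every conflict lies in a core.
- **(G3)** In a segment with a conflict $q$, every other test on gaps of $F_{s'}(E)$ has margin above $\mu$.

**Lemma 5 (Replay).** Assume (G1)–(G3) and fix $y\in\{E,wE\}$. Let $\tilde E$ be $2\Lambda$-regular and differ from $E$ only in the windows $[a-1,d+1]$ of the conflicts. Suppose that $F_{s'}(\tilde E)$ arises from $F_{s'}(E)$ by moving gaps inside winning blocks, preserving their order.

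Suppose also that, under this correspondence, in each segment with a conflict $q$:

- test $q$ has the same outcome for $\tilde E$ as for $y$;
- all other tests on these gaps have the same outcome for $\tilde E$ as for $E$.

Then each winning block lies within a cluster of $F_t(\tilde E)$, and $F_t(\tilde E)$ arises from $F_s(E)$ by deletions legal for $y$. If $y=E$, then $F_t(\tilde E)=F_t(E)$.

*Proof.* Up to time $t$, only the runs between the two firm gaps of a modified segment change. Consider one such run. The deletions made on $E$ from time $s'$ until just before the conflict do not use test $q$, so they are legal for $\tilde E$. By Fact 1(a), the forests at time $s$ correspond.

Deleting the winner next is legal for $\tilde E$ and has height at most $t$. This is clear if the winner is the gap that $E$ deletes. Otherwise, say $E$ deletes $b$, the winner is $c$, and $e$ follows $d$. For $E$ we have
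$$h(c,d,e)>h(a,b,c)\ge h(b,c,d)-\mu,\qquad h(b,c,d)\le t+\mu .$$
So (G3) gives $h(b,c,d)<\min\{h(c,d,e),t\}$. This proves the first claim.

Now replay on $F_s(E)$ the deletions made on $\tilde E$ during $(s,t]$. Each comparison of neighbours is a conflict, another test in a modified segment, or a test used by the run on $E$ that is not a conflict. In each case it has the same outcome for $y$. If $y=E$, the tests against $t$ agree as well. ∎

For each $y$ we will construct a *repaired* configuration $E^y$, whose forest $F_t(E^y)$ is as in Lemma 5. The repair preserves the spacings at the gaps of this forest. It also preserves the sums $\sum w_jE_j$ and $\sum jw_jE_j$ inside each of its clusters.

Later heights for the weighted spacings depend only on these quantities, because $\lambda_j$ is affine inside a cluster. Hence, on clusters with more than $3S$ points,
$$H_t(E^{wE})=H_s(E),\qquad H_t(E^{E})=H_t(E).\tag{4}$$
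It remains to show that the two repaired configurations have close laws.

Each segment is treated separately, using its own spacings and fresh randomness. We run HAC on the segment alone and repair the leftmost conflict in its core. Under (G1), the conflicts in the core are the same as in the full run. If there is no conflict, the segment is irregular, or a requirement of the construction fails for either $y$, we leave the segment unchanged for both. Let $A_i$ be the event that segment $i$ is repaired.

**Lemma 6.** Suppose that, for both $y$, the law of repaired segment $i$ restricted to $A_i$ has density at most $\rho$ with respect to i.i.d. exponentials. Then the laws of $E^E$ and $E^{wE}$ are within total variation distance $\sqrt{3\rho\sum_i\Pr(A_i)}$.

*Proof.* In segment $i$ the two densities are $1-\alpha+r$ and $1-\alpha+r'$. Here $\alpha=\Pr(A_i\mid E)$ and $0\le r,r'\le\rho$, and all three functions integrate to $\Pr(A_i)$.

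Where $\alpha\le\frac12$, the squared difference of the square roots is at most $\rho(r+r')/2$. Elsewhere it is at most $\rho$, on a set of probability at most $2\Pr(A_i)$. So its integral is at most $3\rho\Pr(A_i)$. Squared Hellinger distance is subadditive over products and bounds squared total variation. ∎

### C.2 The first step

Take $s'=0$, $B=\lceil N^{0.1}\rceil$, $B'=\lceil N^{0.01}\rceil$ and $\delta=N^{-1/2}$. Then $\mu\le N^{-0.997}$, and (G1) follows from Theorem 1.

At most $N^{0.004}$ tests start at any gap, and $\Pr(|\psi_q|\le\mu)\le4\mu$. So the expected number of conflicts starting at a given gap is at most $N^{-0.99}$. This gives (G2) with error $CN^{-0.08}$, and also $\sum_i\Pr(A_i)\le N^{0.01}$.

We strengthen (G3): in a segment with a conflict, all other margins and all spacings exceed $10\delta$. The linear forms involved are not proportional to $\psi_q$. Indeed, the coefficients of $\psi_q$ take both signs, and their breakpoints determine $q$.

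All coefficients have denominators at most $(7t)^2$, so each pair of forms has a $2\times2$ minor of size at least $(7t)^{-8}$. Their joint density is thus at most $(7t)^8$. The failure probability is at most
$$CN^{1.004}\,N^{0.104}\,(7t)^8\mu\delta\le N^{-0.3}.$$

Consider perturbations on $[a-1,d+1]$ of $\ell_1$-norm at most $4\delta$ that give test $q$ the outcome it has for $y$. They all satisfy Lemma 5 and yield the same forest $F$ at time $t$.

We claim that some $i\in\{a,b,c,d\}$ has $i-1,i,i+1\notin F$, and that the coefficients of $\psi_q$ have second difference of size at least $1/(7t)$ at this $i$.

- If both blocks next to the winner have at least two points, take $i$ to be the winner.
- Otherwise Lemma 2 shows that the conflict occurs by time $C\Lambda^2$. Then $d-a\le C\Lambda^2$, and $F$ has at most one gap in $[a-1,d+1]$. So $i=a$ or $i=d$ works.

The repair adds $\pm\vartheta\,(1/w_{i-1},-2/w_i,1/w_{i+1})$ to these three spacings, with $\vartheta$ uniform on $[\delta/2,\delta]$. This preserves both weighted sums. It changes $\psi_q$ by at least $\vartheta/(15t)>\mu$, so one choice of sign gives the required outcome.

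The translation changes the exponential density by a factor at most 2. Given the output, $q$, $i$ and the sign, the condition $|\psi_q(E)|\le\mu$ confines $\vartheta$ to an interval of length $30t\mu$. Hence $\rho\le CN^{0.104}t\mu/\delta\le N^{-0.3}$. Lemma 6 and (4) complete this step.

### C.3 Exchanging strings of spacings

Later steps need larger changes, which must not set off a cascade among small clusters. Locality supplies them.

**Lemma 7 (Sockets).** There are constants $K,\Gamma$ such that the following holds for large $v$. Put $m=\lfloor v/K\rfloor$. A *socket of scale* $v$ is a string of spacings $UMV$ with $|U|=|V|=\lceil Kv\rceil$ and $m\le|M|\le2m$. Sockets can be given labels in $\{0,\dots,\Gamma\}$ so that:

(a) for i.i.d. exponentials and each length of $M$, the label is nonzero with probability at least $\frac12$;

(b) if $UMV$ and $UM'V$ have the same nonzero label, then exchanging them in any configuration preserves $F_v$, except that gaps to the right of $M$ shift by $|M'|-|M|$. No gap of $F_v$ lies in $M$ or $M'$.

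*Proof.* Let $U',V'$ be the $K'm$ gaps of $U,V$ nearest to $M$. Assign label 0 unless all of the following hold:

- $U$ and $V$ contain $v$-firm gaps, and $U'$ and $V'$ contain $m$-firm gaps;
- the spacings in $U$ and $V$ sum to at most $3Kv$;
- the run on $UMV$ alone has no gap of $U'MV'$ alive at time $v$.

The last condition fails with probability at most $(2K'+2)m\,p(v)\le CK'/K$. By Theorem 1, (a) holds if we choose first $K'$ and then $K$ large.

Let $G$ be the set of gaps outside $U'MV'$ that are alive at time $m$ in this run. Because of the $m$-firm gaps, $G$ depends only on $U$ and $V$. By Fact 1(c), $|G|\le7K^2$. Let the label record which subset of $G$ is alive at time $v$. The $v$-firm gaps and Fact 1(b) give (b). ∎

The first consequence is that lengths can be changed. Let $\delta\le m$ be a large integer. Draw $M,M'$ independently, with lengths uniform in $[m,m+\delta)$. By Cauchy–Schwarz, they get the same nonzero label between a common random $U,V$ with probability at least $1/(4\Gamma)$.

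Let $D$ be the set of $j\in[\delta/(40\Gamma),\delta]$ for which some pair of lengths $(m_j,m_j+j)$ achieves this with probability at least $1/(8\Gamma)$. Then
$$\frac1{4\Gamma}\le\frac1{8\Gamma}+\frac1{20\Gamma}+\frac{1+2|D|}\delta,\qquad\text{so}\qquad|D|\ge\kappa\delta.\tag{5}$$

The second consequence is that the weighted sums can be corrected exactly. A *reservoir* consists of $k$ consecutive sockets with middles $M_1,\dots,M_k$ of length $m$. Let $j_i$ be the first gap of $M_i$, and put
$$Z=\sum_{i=1}^k\sum_{j\in M_i}w_j(E_j-1)\big(m^{-1/2},\,(j-j_1)m^{-3/2}\big)\in\mathbb R^2 .$$

**Lemma 8 (Reservoirs).** For a suitable constant $k$ and each $z$ with $|z|\le\kappa$, there is an event of probability at least $\kappa$, depending only on the reservoir, with the following property. On this event, the middles can be resampled so that the labels stay the same and nonzero, and $Z$ increases by exactly $z$. The resulting sub-probability law has density at most $C$ with respect to i.i.d. exponentials.

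*Proof.* Write $Z=\sum_iL_iZ_i$, where $Z_i$ is the $i$-th inner sum with $j_i$ in place of $j_1$. Each $L_i$ is a shear with $\|L_i\|,\|L_i^{-1}\|\le Ck$.

Each $Z_i$ is log-concave, with covariance between two constant multiples of the identity, so its density is bounded. Reset the label to 0 when $|Z_i|$ exceeds a large constant.

With probability at least $4^{-k}$, every label is nonzero and has conditional probability at least $1/(10\Gamma)$ given its flanks. Condition on such flanks and labels. The $Z_i$ are then independent, with densities and supports bounded independently of $k$.

For $|\omega|\ge1$, the phase $\omega\cdot Z_i\bmod2\pi$ has bounded density. So the characteristic function of $Z_i$ has modulus at most $1-\kappa$ there.

The density $g$ of $Z$ is at most $C$ and is supported in a disc of radius $Ck^2$. Hence $\int g^2\ge\kappa k^{-4}$. For $|z|\le1/(Ck)$, Plancherel's identity gives
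$$\int g(x)g(x+z)\,dx\ge\tfrac12\int g^2-C\int_{|\omega|>1/|z|}|\hat g|^2\ge\kappa k^{-4}-C(1-\kappa)^{2k-2}.$$
Fix $k$ so that the right side is a positive constant $2\kappa_2$. Since $g\le C$, the event $g(Z+z)\ge\kappa_2$ has probability bounded below.

On this event, resample the middles from their conditional law given the flanks, the labels and the value $Z+z$. At an output with value $Z'$, the density relative to the original conditional law is $g(Z'-z)/g(Z')\le C/\kappa_2$. ∎

### C.4 The later steps

Put $\xi=(s/N)^{10^{-6}}$, and take
$$B=\lceil s/\xi^2\rceil,\qquad B'=\lceil s/\xi\rceil,\qquad s'=\xi^5s,\qquad\delta=\lfloor\xi^{200}s\rfloor .$$
Since $1/s\le\xi^{1000}$, we have $\mu+\Lambda\sqrt s\ll\xi^{400}s$. By (1), every conflict has
$$|\iota_q|\le C(\mu+\Lambda\sqrt s)\le\xi^{400}s.$$
There are $\xi^{-O(1)}$ segments, so events of probability $\exp(-\xi^{-\Omega(1)})$ per segment may be discarded. This covers (G1).

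**Conflicts are rare.** Fix $q$, and condition on the windows that decide whether its gaps are $s$-possible. The spacings in $[b-0.2s,b-0.1s]$ give $\psi_q$ a conditional density at most $C/\sqrt s$. So the expected number of conflicts starting in a window of $\ell\ge s$ gaps is at most
$$C\ell s^2(\mu+\Lambda\sqrt s)\cdot s^{-4}\min\{1,\mu/\sqrt s\}\le C\xi^{-1/2}\ell/N.\tag{6}$$
For the inequality, note that a factor $\Lambda$ is lost only if $\mu<\Lambda\sqrt s$. In that case $s\le N^{0.7}$, so $\Lambda\le\xi^{-1/2}$.

If $a$ or $d$ is an end of the configuration, one factor $s$ and one factor $p(s)$ drop out, and the bound is unchanged. Thus (G2) fails with probability at most $C\xi^{1/2}$, and $\sum_i\Pr(A_i)\le C\xi^{-1/2}$.

**Conflicts are isolated.** We strengthen (G3). In a segment with a conflict $q$, we require that:

- every other quadruple of $F_{s'}(E)$ has $|\iota|>10\delta$;
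- no two gaps of $F_{s'}(E)$ have distance within $10\delta$ of $2s$ or $2t$.

A failure involves $r\le8$ gaps satisfying two linearly independent conditions. There are at most $CB^{r-2}(\mu+\Lambda\sqrt s)\delta$ such tuples in a segment. Each has probability at most $C(C/s')^r\min\{1,\mu/\sqrt s\}$, by the argument for (6). Since $B/s'\le C\xi^{-7}$, the sum over all segments is at most $\xi^{100}$.

**Moving the winner.** Suppose the winner is $b$; the other case is its mirror image. Use sockets of scale $s'$, and draw $j$ uniformly from the set $D$ in (5). Tile the segment with fixed slots, each just long enough for the longest socket.

In each slot, propose to replace a middle of length $m_j+j$ by a fresh one of length $m_j$. Separately, propose the reverse change of length. A proposal *succeeds* if the old and new labels agree and are nonzero. Each kind succeeds with probability at least $1/(8\Gamma)$, independently across slots. We may thus assume that every window of $s/10$ gaps in the segment contains successes of both kinds.

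Perform one shortening in the right half of $(a,b)$ and one lengthening in $(b,c)$. Call the result $\tilde E$. By Lemma 7, the gaps of $F_{s'}$ between the two middles move left by $j$, and the others stay. So $\iota_q$ drops by $j\ge\kappa\delta$, while every other $\iota$ changes by at most $2\delta$.

For a fixed $j$ and fixed slots, this operation permutes i.i.d. variables. Hence $\tilde E$ is regular except with probability $N^{-\omega(1)}$. By (1) and isolation, Lemma 5 applies.

**Restoring the sums.** Tile the segment with fixed reservoirs of scale $\xi s$. Fix $j$, the two slots, and a reservoir within distance $7t$ of them that is disjoint from the stretch they span. Let $z$ be the change in its $Z$ that restores both weighted sums.

The vector $z$ is linear in the variables $E_i-1$ of the old middles, the fresh middles and the shifted stretch. The middles contribute standard deviation at most $Cs\sqrt{s'}/(\xi s)^{3/2}=C\xi$. The stretch contributes at most $C\delta\sqrt s/(\xi s)^{3/2}\le\xi$. So $|z|\le\xi^{1/2}$ except with probability $\exp(-\xi^{-\Omega(1)})$.

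These variables are independent of all reservoirs outside the stretch. Conditionally on them, the events of Lemma 8 for such reservoirs are independent. After a union bound over slots and runs of consecutive reservoirs, we may assume that one of these events holds in the left quarter of $(a,b)$. Resample that reservoir to obtain $E^y$.

Both weighted sums are now restored, and all changes lie inside the winning block. By Lemma 7, $F_{\xi s}(E^y)=F_{\xi s}(\tilde E)$. For each choice of $j$, slots and reservoir, the output segment has density at most $C$, so it too may be assumed regular. All tests on $F_{\xi s}$ then agree for $E^y$ and $\tilde E$. Hence $F_t(E^y)=F_t(\tilde E)$, and (4) holds.

**The density of the repair.** On the events above, the run on the output segment alone has at most $C\xi^{-3}$ gaps alive at time $\xi s$. Four of them have $|\iota|$ within $\xi^{400}s$ of $j$. Make these two properties requirements for performing the repair.

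A given output is then compatible with at most $C\xi^{-12}\xi^{400}s$ values of $j$. There are at most $C\xi^{-14}$ pairs of slots and $C\xi^{-3}$ reservoirs. Therefore
$$\rho\le C\xi^{-29}\,\xi^{400}s/|D|\le\xi^{100}.$$
By Lemma 6 and (4), the step costs at most $C\xi^{1/2}$. Summing over the steps proves Theorem 2. ∎

## D Proofs of Theorems 3 and 4

Theorem 2 concerns a window in isolation. We first allow arbitrary data outside it.

**Lemma 9.** Let $2N^{0.001}\le S\le N$, and let $I$ be a set of gaps in the middle third of $[1,N]$. The probability that some gap of $I$ is alive at time $10S$, in some configuration agreeing with $wE$ on $[1,N]$, is at most $C(S/N)^\kappa+C|I|/S$.

*Proof.* Assume that $S/N$ is small, and consider first the run on $wE$ alone. By (1), a gap that dies after time $10s$ borders a node with more than $3s$ points. So for $s\ge N^{0.001}$, Theorem 2 gives a coupling with i.i.d. exponentials $E'$ such that
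$$\Pr\big(F_{10s}(wE)\subseteq F_s(E')\big)\ge1-C(s/N)^\kappa.\tag{7}$$
Taking $s=S$ and using $p(S)\le C/S$ proves the bound for this run.

By Lemma 1, it remains to show that no comparison with another configuration has a record of value at most $10S$ in the middle third. We treat left records. Let $s$ range over $S/2,S/4,\dots,s_0$, with $s_0\in[N^{0.001},2N^{0.001})$.

The first $\lceil N^{0.01}\rceil$ spacings have law within $N^{-1/2}$ of that of $w_1E$. By Theorem 1 they contain a $10s_0$-firm gap, except with probability $CN^{-1/2}$. Records of value at most $10s_0$ precede this gap.

Records with values in $(10s,20s]$ form a ladder in $F_{10s}(wE)$. By (1), its numbers $\sigma_i=b_{i+1}-b_{i-1}$ satisfy
$$\sigma_i\le41s,\qquad\sigma_{i+1}\ge\sigma_i-\eta,\qquad\text{where }\eta=C(\Lambda\sqrt s+s^2/N).$$
Thus $\sigma_i+i\eta$ is nondecreasing. By the product bound, the probability that $F_s(E')$ contains $L+1$ such gaps is at most
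$$C\frac Ns\Big(\frac CL+\frac{C\eta}s\Big)^{L-1}+N^{-\omega(1)} .$$
For $L=\lceil\log(N/s)\rceil$ this is at most $Cs/N$.

Add the errors from (7) and sum over $s$. Except with probability $C(S/N)^\kappa$, all left records of value at most $10S$ lie within
$$CN^{0.01}+\sum_sCs\log(N/s)<N/3$$
of the left end. The events excluded depend only on the window. ∎

**Proof of Theorem 3.** Let $\delta$ be small, and let $\Phi$ be the distribution function. Consider the $N=\lfloor\delta^{1/4}n\rfloor$ spacings of the order statistics centred at rank $n\Phi(x)$. Put $q_k=\Phi^{-1}(k/n)$ and $r=f/(1-\Phi)$. The function $r$ is positive and Lipschitz near $x$.

Given the preceding order statistics, $n(X_{(k+1)}-X_{(k)})$ has hazard rate $(1-k/n)\,r(X_{(k)}+z/n)$ at $z$. This differs from the constant $f(q_k)$ by $O(|X_{(k)}-q_k|+z/n)$, as long as the points stay in a fixed neighbourhood of $x$. They leave it with probability $o(1)$, and we stop the comparison if they do.

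The relative entropy of a law with hazard rate $\gamma(z)$ from the exponential law of rate $\lambda$ is the expected integral of $\gamma\log(\gamma/\lambda)-\gamma+\lambda$ over the lifetime. Here the integrand is $O((\gamma-\lambda)^2)$. In the neighbourhood, $X_{(k)}-q_k$ has mean square $O(1/n)$. So each spacing contributes $O(1/n)$.

By the chain rule and Pinsker's inequality, these spacings are within total variation distance $C\delta^{1/8}+o(1)$ of independent exponentials with rates $f(q_k)$.

Multiply them by $f_*=\max_kf(q_k)$. The exponentials become $wE$ with $w_k=f_*/f(q_k)$, which satisfies the conditions of Section 4 for small $\delta$. With probability $1-o(1)$, the cuts within $\delta$ of $x$ belong to the central $C\delta n$ gaps. Lemma 9 with $S=\sqrt\delta\,nf_*/30$ completes the proof. ∎

**Proof of Theorem 4.** Fix $[\alpha,\beta]\subset J$. Let $\zeta_m$ be the highest cut of $T_m$ between sample points of $[\alpha,\beta]$. Its height is at least the linkage between the points of $[\alpha,\zeta_m]$ and those of $[\zeta_m,\beta]$. One of these intervals has length at least $(\beta-\alpha)/2$. By the uniform law of large numbers, the height therefore exceeds a positive constant with probability $1-o(1)$.

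Theorem 3 now gives
$$\limsup_m\Pr(|\zeta_m-x|\le\delta)\le C\delta^\kappa\qquad\text{for all }x\in[\alpha,\beta].\tag{8}$$
Choose a finite grid whose cells each contain $\zeta_m$ with probability at most $\frac13$ for large $m$. Some interior grid point $x_*$, depending on $m$, has $\Pr(\zeta_m>x_*)\in[\frac13,\frac23]$. The indicator $G=\mathbf 1[\zeta_m>x_*]$ is a symmetric function of the sample, with variance at least $\frac29$.

The centred projections of $G$ onto functions of $X_1,\dots,X_n$ and onto functions of $X_{n+1},\dots,X_{2n}$ lie in orthogonal subspaces and have equal variance. So each has at most half the variance of $G$. Hence any $\hat G\in[0,1]$ computed from the first $n$ points satisfies
$$\mathbb E|\hat G-G|\ge\mathbb E(\hat G-G)^2\ge\tfrac19 .$$

By (8), we can fix $\delta$, smaller than half the grid spacing, such that the intervals
$$[\alpha,\alpha+\delta],\qquad[x_*-\delta,x_*+\delta],\qquad[\beta-\delta,\beta]$$
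together contain $\zeta_m$ with probability at most $\frac1{20}$ for large $m$.

Call a triple from $X_1,\dots,X_n$ *spread* if it has one point in each of these intervals. With probability $1-o(1)$, spread triples make up a fraction at least $\kappa\delta^3$ of all triples. If $\zeta_m$ avoids the three intervals, then $T_m$ merges the left pair of a spread triple first exactly when $G=1$.

Let $\hat G$ be the fraction of spread triples whose left pair merges first in $\hat T$. On the events above, the two trees disagree on a fraction at least $|\hat G-G|$ of the spread triples. Therefore
$$\mathbb E\,\Delta\big(\hat T,\ T_m|_{X_1,\dots,X_n}\big)\ge\kappa\delta^3\Big(\frac19-\frac1{20}-o(1)\Big),$$
which is bounded below by a positive constant for large $n$. ∎
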